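# The copy complexity of differentially private quantum estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One copy of a joint eigenstate reveals the values of any number of commuting observables. We ask how many copies are needed when the answer must be differentially private, in the model of Angrisani, Doosti and Kashefi in which all copies of an $n$-qudit state change together. For classical queries, one copy still suffices. For $k$ observables of unit quantum Lipschitz constant, we find a threshold at $k/2$ copies. Under pure differential privacy, the optimal error from $m$ copies is of order $n^{1-2m/k}$ for $m<k/2$, of order $(\log n)^{1/k}$ for $m=k/2$, and independent of $n$ for $m>k/2$. We also determine the dependence on $\varepsilon$ and $\delta$. The upper bounds allow non-commuting observables, and the lower bounds allow arbitrary collective measurements. When neighbouring states are instead defined by the Wasserstein distance of order 1, the optimal error becomes $n^{(k/(k+1))^m}$. This rate persists when only pure states are protected, which answers a question left open by those authors.

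## 1 Introduction

Differential privacy (DP) rests on the principle that noise should be proportional to sensitivity [1]. If each of $k$ functions changes by at most one when a record is replaced, then all of them can be released with noise of scale $k/\varepsilon$, however large the dataset.

Quantum versions of DP were first based on the trace distance [2, 3]. Aaronson and Rothblum [4] protected a single register instead, and showed that the Laplace mechanism remains private for the Hamming weight. The corresponding sensitivity of a general observable is the quantum Lipschitz constant, which is dual to the quantum $W_1$ distance [5].

The work closest to ours is that of Angrisani, Doosti and Kashefi [6]. They proposed giving the mechanism $\rho^{\otimes m}$ while keeping the neighbouring relationship on $\rho$. Their Corollary 8.1 adds noise calibrated to the sensitivity plus a sampling term $\sqrt{\log(4/\delta)/m}$. This requires $\delta>0$, and the sampling term must be multiplied by the range of the observable, which can be $n$. They also proved a single-copy no-go theorem for $W_1$-neighbouring states, and asked whether restricting to pure states would give a good tradeoff.

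Estimation of observables has also been studied in the local model, where every copy is privatised separately [7, 8]. Particular private measurements and channels are known to compose badly, in sequence [4, Section 13], jointly [9] and in parallel [10]. Such examples leave open whether a different mechanism could answer the same queries accurately. Classical privacy under the earth mover's distance is studied in [11], for mechanisms that see the dataset itself. To our knowledge, the number of copies that privacy requires in the model of [6] has not been studied.

### 1.1 Motivation: why additional copies can buy privacy

Suppose that $O_1,\dots,O_k$ commute and that $\rho$ is a joint eigenstate. Measuring a second copy only repeats the outcomes of the first, so it seems to have no use.

The following heuristic suggests otherwise. Changing one qudit has the same effect as perturbing each observable by an operator of norm at most one. Such a perturbation can mix two eigenvectors whose eigenvalues differ by $x\in\mathbb R^k$, with amplitude about $1/|x|$. All $m$ copies then report the distant value with probability about $|x|^{-2m}$. To hide this event, the noise needs a tail of order $|x|^{-2m}$, and this tail is integrable on $\mathbb R^k$ exactly when $k<2m$.

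A mechanism need not measure the observables at all, so this argument is not a proof. We show that its prediction holds for all mechanisms.

### 1.2 Overview of main results

For $u\ge1$, set

$$
\Phi(u)=\begin{cases}1&k<2m,\\ (1+\log u)^{1/k}&k=2m,\\ u^{1-2m/k}&k>2m,\end{cases}
\qquad\text{and let}\qquad N=\min\Big\{\varepsilon n,\ (\varepsilon/\delta)^{1/(2m)}\Big\},
$$

with $N=\varepsilon n$ if $\delta=0$. Privacy is required on all states. Accuracy is required on states where every observable has standard deviation at most $v$.

- **Optimal error under single-qudit changes.** Up to factors polynomial in $k$ and $m$, the optimal worst-case error under $(\varepsilon,\delta)$-DP is
$$\min\{n,\ v+\Phi(N)/\varepsilon\}$$
(Theorems 3.1 and 4.1).
- **Failure of composition for all mechanisms.** There are three commuting observables, each measurable from one copy with constant error under pure DP, for which every private joint measurement has error $\Omega(n^{1/3})$. A second copy restores constant error.
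- **The same threshold for qubits.** The tight lower bound uses large local dimension. For qubits it holds with $\varepsilon n$ replaced by $(\varepsilon n)^{1/(2m+1)}$. This preserves the threshold and the critical logarithm. We do not determine the exact qubit exponent for $m<k/2$.
- **Optimal error under bounded $W_1$ distance.** For pure DP, and up to a factor $(2km)^{O(k)}$, the optimal error is
$$\min\big\{n,\ v+\varepsilon^{-1}(\varepsilon n)^{(k/(k+1))^m}\big\},$$
whether all states or only pure states are protected (Theorems 5.1 and 5.2).

All results are information-theoretic, and we make no claim about gate complexity.

### 1.3 Organisation of the paper

Section 2 fixes the model. Section 3 constructs the mechanism, and Section 4 proves that it is optimal. Section 5 treats the $W_1$ distance. Appendix A proves two analytic lemmas.

## 2 Background

### 2.1 Notation

We assume throughout that $0<\varepsilon\le1/2$, $0\le\delta\le\varepsilon/10$ and $n\ge1/\varepsilon$. In particular, $1\le\Phi(N)\le N$. The letters $c,C,C_0,C_1,\dots$ denote absolute constants. We write $X\lesssim Y$ if $X\le(2km)^CY$. The symbol $\|\cdot\|$ denotes the operator norm or the Hilbert space norm, and $|\cdot|$ is the Euclidean norm on $\mathbb R^k$.

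For states of $n$ qudits, we write $\rho\sim\sigma$ if $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\sigma$ for some $i$. This is the $(\Xi,\tau)$-neighbouring relationship of [6], with $\Xi$ the singletons and $\tau=1$. The average sensitivity of [6],

$$\overline\Delta(O)=\max_{\rho\sim\sigma}\operatorname{Tr}[O(\rho-\sigma)],$$

is then the quantum Lipschitz constant.

We use the following facts from [5]. The distance $W_1$ comes from a norm, which equals $\frac12\|X\|_1$ whenever $\operatorname{Tr}_iX=0$ for some $i$. It is the Hamming distance on computational basis states, and it never exceeds $n$. Finally,

$$\operatorname{Tr}[O(\rho-\sigma)]\le\overline\Delta(O)\,W_1(\rho,\sigma).\tag{1}$$

### 2.2 Private estimation with multiple copies

A *query* is a tuple $O=(O_1,\dots,O_k)$ of observables with $\overline\Delta(O_j)\le1$. By (1), each spectrum lies in an interval of length $n$. A state has *mean* $\mu=(\operatorname{Tr}\rho O_j)_j$, and it has *spread* $v$ if every $O_j$ has variance at most $v^2$.

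**Definition 2.1.** An $m$-copy mechanism is a POVM on $m$ copies with outcomes in $\mathbb R^k\cup\{\bot\}$. Let $P_\rho$ be its output law on $\rho^{\otimes m}$.

- It is $(\varepsilon,\delta)$-DP if $P_\rho(S)\le e^\varepsilon P_\sigma(S)+\delta$ for all events $S$ and all $\rho\sim\sigma$.
- It has error $t$ if $P_\rho(\|y-\mu\|_\infty\le t)\ge2/3$ for every state of spread $v$.

The optimal worst-case error is the infimum of the $t$ for which every query, in every local dimension, has a private mechanism with error $t$. A constant output achieves error $n$.

## 3 Private estimation from few copies

We first turn a change of state into a change of observables.

**Lemma 3.1 (Coupling).** If $\rho\sim\sigma$, there are a purification $\psi$ of $\sigma$ and a unitary $U$ such that $U\psi$ purifies $\rho$ and $\|U^\dagger HU-H\|\le\overline\Delta(H)$ for every observable $H$ on the $n$ qudits.

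*Proof.* Purifications of $\rho$ and $\sigma$ on a common reference system both purify $\operatorname{Tr}_i\rho$. They therefore differ by a unitary $U$ on qudit $i$ and the reference. For every unit vector $\phi$, the marginals of $\phi$ and $U\phi$ are neighbouring. Hence $|\langle\phi|U^\dagger HU-H|\phi\rangle|\le\overline\Delta(H)$. ∎

### 3.1 An operator-valued noise profile

Fix a scale $b>0$. For a tuple $A$ of Hermitian operators and $y\in\mathbb R^k$, let

$$R_y(A)=\Big(\mathbb 1+b^{-2}\sum_{j=1}^k(A_j-y_j)^2\Big)^{-1}.$$

The sum of squares is the operator underlying the quadratic pseudospectrum [12]. For scalars and $k=1$, $R_y$ is the Cauchy profile used for smooth sensitivity in [13]. Our mechanism combines a narrow peak $R_y^{2k}$ with a small multiple of $R_y$, which absorbs perturbations of the peak.

**Lemma 3.2 (Stability).** Suppose $\|A_j-B_j\|\le1$ for all $j$. Put $\kappa=\sqrt k/b$, $R=R_y(A)$ and $S=R_y(B)$. Then:

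(a) $R\le(1+\kappa)^2S$.

(b) $\|(R^p-S^p)\psi\|\le2p\kappa\|S^{1/2}\psi\|$ for all vectors $\psi$ and integers $p\ge1$.

(c) $R^{2k}+\lambda^2R\le(1+3k\kappa/\lambda)^2(S^{2k}+\lambda^2S)$ for $0<\lambda\le1$.

*Proof.* Let $\mathsf A$ be the column of operators $(A_j-y_j)/b$, define $\mathsf B$ likewise, and put $\mathsf V=\mathsf B-\mathsf A$. Then $\|\mathsf V\|\le\kappa$, so

$$\|(\psi,\mathsf B\psi)\|\le(1+\kappa)\|(\psi,\mathsf A\psi)\|.$$

This says that $S^{-1}\le(1+\kappa)^2R^{-1}$. Inversion reverses the operator order, which gives (a).

Next, $R-S=R(\mathsf A^\dagger\mathsf V+\mathsf V^\dagger\mathsf B)S$. The operators $R$, $S$, $R\mathsf A^\dagger$ and $\mathsf BS^{1/2}$ are contractions, which gives (b) for $p=1$. The general case follows from $R^p-S^p=\sum_{j<p}R^{p-1-j}(R-S)S^j$.

By (a), (b) and the triangle inequality in $\mathbb R^2$,

$$\big(\|R^k\psi\|^2+\lambda^2\|R^{1/2}\psi\|^2\big)^{1/2}\le\big(\|S^k\psi\|^2+\lambda^2\|S^{1/2}\psi\|^2\big)^{1/2}+(2k+\lambda)\kappa\|S^{1/2}\psi\|.$$

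The last term is at most $3k\kappa/\lambda$ times the one before it. This proves (c). ∎

The next two lemmas are proved in Appendix A. Neither assumes commutativity.

**Lemma 3.3 (Mass and concentration).** Let $Z=\int_{\mathbb R^k}(1+|y|^2/b^2)^{-2km}\,dy$.

(a) $\int_{\mathbb R^k}R_y^{2km}\,dy\le Z\,\mathbb 1$, and $Z\ge b^k(\pi/(2km))^{k/2}$.

(b) For every cube $\mathcal C$ of side $L\ge b$, we have $\int_{\mathcal C}R_y^m\,dy\le4(2km)^{k/2}\Phi(L/b)^kZ\,\mathbb 1$.

(c) If $\rho$ has mean $\mu$ and spread $v$, then for $T\ge1$,
$$\int_{|y-\mu|\le Tb}(\operatorname{Tr}\rho R_y^{2k})^m\,dy\ge\big(1-T^{-2}-2k^2mv^2/b^2\big)Z.$$

**Lemma 3.4 (Smooth localisation).** Let $0<\gamma\le1/4$, and tile $\mathbb R^k$ by a grid of cubes $\mathcal C_z$ of side $L$. There are operators $K_z(A)$, each a product of functions of the individual $A_j$, such that for every unit vector $\psi$:

(a) $\sum_zK_z^\dagger K_z\le\mathbb 1$.

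(b) If $\|A_j-B_j\|\le1$ for all $j$, then $\sum_z\|(K_z(A)-K_z(B))\psi\|^2\le(Ck/(\gamma^2L))^2$.

(c) If $\psi$ has spread $v$, and its mean lies in $\mathcal C_z$ at distance at least $2\gamma L$ from the boundary, then $\|K_z\psi-\psi\|\le kv/(\gamma L)$.

### 3.2 The mechanism

**Theorem 3.1 (Upper bound).** Every query has an $(\varepsilon,\delta)$-DP $m$-copy mechanism with error $t\lesssim v+\Phi(N)/\varepsilon$.

*Proof.* Let $a=C_1(km)^3$ with $C_1$ sufficiently large, and set

$$\eta=\frac{\varepsilon}{80m},\quad\gamma=\frac1{400k},\quad b=a^2\Big(v+\frac{\Phi(N)}\varepsilon\Big),\quad\lambda=\frac{3k^{3/2}}{\eta b},\quad L=\max\Big\{\frac{aN}\varepsilon,\frac{10b}\gamma\Big\}.$$

*The profile.* Define

$$F_y=\begin{cases}(0.8/Z)^{1/m}\,(R_y^{2k}+\lambda^2R_y)&\text{if }L=aN/\varepsilon,\\ (0.8/L^k)^{1/m}\,\mathbb 1&\text{otherwise.}\end{cases}$$

We claim that, whenever $\|A_j-B_j\|\le1$ and $\mathcal C$ is a cube of side $L$,

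$$F_y(A)\le(1+\eta)^2F_y(B),\qquad\int_{\mathcal C}F_y^m\,dy\le0.9\cdot\mathbb 1.\tag{2}$$

Only the first case needs proof. There, the first inequality is Lemma 3.2(c). For the second, our choices give

$$20m\lambda^2\le\frac1{4a^3\Phi(N)^2},\qquad 1\le\frac Lb\le\frac N{a\Phi(N)},\qquad 2km\le a.$$

Consequently,

$$(20m\lambda^2)^m\cdot4(2km)^{k/2}\Phi(L/b)^k\le a^{k/2-3m}\,\frac{\Phi(L/b)^k}{\Phi(N)^{2m}}\le1.$$

The last step uses $\Phi(L/b)\le\Phi(N)$ if $k\le2m$, and $\Phi(L/b)^k\le a^{2m-k}\Phi(N)^{2m}$ if $k>2m$.

Now take the spectral measure of $R_y$ in any unit vector, integrate it over $y\in\mathcal C$, and apply Minkowski's inequality in $L^m$. Lemma 3.3(a,b) gives

$$\int_{\mathcal C}(R_y^{2k}+\lambda^2R_y)^m\,dy\le\Big(1+\frac1{20m}\Big)^mZ\,\mathbb 1.$$

Since $0.8e^{1/20}<0.9$, this proves (2). By Jensen's inequality, it also follows that every vector $\phi$ satisfies

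$$\int_{\mathcal C}\|F_y^{1/2}\phi\|^{2m}\,dy\le\|\phi\|^{2m}.\tag{3}$$

*The measurement.* If $N=\varepsilon n$, use a single cell of side $L$, concentric with the product of the spectral intervals, and set $K=\mathbb 1$. Otherwise, draw a uniformly shifted grid and use Lemma 3.4. For $y\in\mathcal C_z$, put

$$M(dy)=\big(K_z(O)^\dagger F_y(O)K_z(O)\big)^{\otimes m}\,dy.$$

By the arithmetic–geometric mean inequality for commuting operators, $F_y^{\otimes m}$ is at most the average over the $m$ copies of $F_y^m$ acting on one copy. Hence

$$M(\mathbb R^k)\le0.9\sum_z(K_z^\dagger K_z)^{\otimes m}\le0.9\cdot\mathbb 1.$$

We assign the remainder to $\bot$.

*Privacy.* It suffices to treat a fixed grid. Let $\rho\sim\sigma$, take $\psi,U$ from Lemma 3.1, and put $A_j=U^\dagger O_jU$ and $B_j=O_j$. The density of $P_\rho$ is $\|F_y(A)^{1/2}K_z(A)\psi\|^{2m}$, and that of $P_\sigma$ is the same expression in $B$.

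Write $K_z(A)\psi=K_z(B)\psi+\phi_z$ and $\zeta^2=\sum_z\|\phi_z\|^2$. For $S\subseteq\mathbb R^k$, Minkowski's inequality together with (2) and (3) gives

$$P_\rho(S)^{1/(2m)}\le(1+\eta)P_\sigma(S)^{1/(2m)}+\zeta.$$

With a single cell, $\zeta=0$. Otherwise, Lemma 3.4(b) gives $\zeta\le\eta/N$, so that $(\zeta/\eta)^{2m}\le\delta/\varepsilon$. By convexity,

$$(x+\zeta)^{2m}\le(1+\eta)^{2m-1}\big(x^{2m}+\eta(\zeta/\eta)^{2m}\big).$$

Therefore $P_\rho(S)\le(1+\varepsilon/10)P_\sigma(S)+\delta$.

If an event $S'$ contains $\bot$, apply this inequality to its complement with $\rho$ and $\sigma$ exchanged. Since $P_\sigma(S')\ge1/10$, we obtain

$$P_\rho(S')\le P_\sigma(S')+\varepsilon/10+\delta\le(1+\varepsilon)P_\sigma(S')+\delta.$$

*Accuracy.* Let $\psi$ purify a state of mean $\mu$ and spread $v$. With probability at least $1-4k\gamma=0.99$, the point $\mu$ is at distance at least $2\gamma L\ge20b$ from the boundary of its cell $\mathcal C_z$. With a single cell, this always holds.

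Let $S$ be the ball of radius $10b$ around $\mu$ for the first profile, and let $S=\mathcal C_z$ for the constant profile. In both cases $\int_S\|F_y^{1/2}\psi\|^{2m}dy\ge0.78$, using Lemma 3.3(c) in the first. By (3) and Lemma 3.4(c), replacing $\psi$ by $K_z\psi$ changes this integral by at most $2mkv/(\gamma L)\le0.01$. So the error is at most $4000kb$ with probability at least $0.99\cdot0.77>2/3$. ∎

## 4 The cost of having too few copies

We construct commuting observables for which any private mechanism that recognises a value $x$ must also output it, with probability about $(\varepsilon|x|)^{-2m}$, on a fixed ensemble of value zero. A packing argument in the manner of [14] then gives the lower bound.

### 4.1 Lipschitz observables from error-correcting codes

Call an isometry $V$ from $\mathbb C^D$ into several qudits an *$h$-code* if $V^\dagger XV$ is a scalar whenever $X$ acts on at most $2h$ qudits. This is the Knill–Laflamme condition for correcting $h$ errors [15]. Such codes exist for $D=2$ on $O(h)$ qubits [16], and for every prime $D>4h+1$ on $4h+1$ qudits of dimension $D$ [17].

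We extend a logical observable by damping it with the distance from the code. Distance operators of this kind are used in [18].

**Lemma 4.1 (Lifting).** For every $h$-code there is a linear map $A\mapsto\widehat A$ on Hermitian operators that preserves commutativity and satisfies

$$\widehat AV=VA,\qquad\|\widehat A\|\le\|A\|,\qquad\overline\Delta(\widehat A)\le4\|A\|/h.$$

*Proof.* Let $\Pi_j$ project onto the span of the vectors $XV\phi$, where $X$ acts on at most $j$ qudits. By the code condition, the range of $\Pi_h$ factorises as $\mathcal K\otimes\mathbb C^D$, with $XV\phi=[X]\otimes\phi$. Let $\pi(A)$ equal $\mathbb 1\otimes A$ on this range and zero on its complement. It commutes with $\Pi_0,\dots,\Pi_h$. Set

$$\Omega=\frac1h\sum_{j=0}^{h-1}\Pi_j,\qquad\widehat A=\pi(A)\Omega.$$

All claims except the sensitivity bound are immediate.

Let $u$ be a unitary on one qudit. Then $u\pi(A)\Pi_{h-1}=\pi(A)u\Pi_{h-1}$, so $[u,\widehat A]=\pi(A)[u,\Omega]$. With respect to the shells $\Pi_j-\Pi_{j-1}$, the operator $u$ is block tridiagonal, and $\Omega$ equals $\max\{1-j/h,0\}$ on shell $j$. Thus $\|[u,\Omega]\|\le2/h$. Averaging $u\widehat Au^\dagger$ over $u$ shows that $\widehat A$ is within $2\|A\|/h$ of an operator acting trivially on that qudit. ∎

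We will let the logical observable depend on $h$ further control qudits. For $G=\sum_c|c\rangle\langle c|\otimes\widehat{A(c)}$,

$$\overline\Delta(G)\le\max\Big\{\frac4h\max_c\|A(c)\|,\ \ 2\max_{c,c'}\|A(c)-A(c')\|\Big\},\tag{4}$$

where $c,c'$ differ in one position. For a change in a code qudit, apply Lemma 4.1 in each block $c$. For a change in control $i$, compare $G$ with the operator obtained by fixing $c_i$ in $A(c)$.

### 4.2 Two constructions

Put $\ell=\lfloor1/\varepsilon\rfloor$ and $\Lambda(r)=(41\sqrt m\,r)^{2m}$. A *private test* is an operator $0\le E\le\mathbb 1$ whose acceptance probability on $\rho^{\otimes m}$ satisfies the $(\varepsilon,\delta)$-DP inequality. Writing $p(\rho)=\operatorname{Tr}[E\rho^{\otimes m}]+\delta/\varepsilon$, we have

$$p(\rho)\le e^\varepsilon p(\sigma)\quad\text{whenever }\rho\sim\sigma.\tag{5}$$

**Definition 4.1.** An $(r,Q)$-*gadget* is a system of qudits with commuting observables $G_1,\dots,G_Q$ and random states $\rho_0,\dots,\rho_Q$ such that:

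1. $\overline\Delta(\sum_gx_gG_g)\le26\max_g|x_g|/(r\ell)$ for all real $x_g$.
2. Each $\rho_g$ is a joint eigenstate, on which $G_{g'}$ equals one if $g'=g$ and zero otherwise.
3. Every private test satisfies $\mathbb E\,p(\rho_g)\le\Lambda(r)\,\mathbb E\,p(\rho_0)+1/6$ for all $g\ge1$.

Both constructions use the polynomial method [19]: an acceptance probability on $m$ copies has degree $2m$ in the amplitudes.

**Lemma 4.2 (One label on qubits).** For every integer $r\ge2m$ there is an $(r,1)$-gadget on at most $C_0r\ell$ qubits.

*Proof.* Let $h=r\ell$ and $\omega=\pi/(2h)$. Take an $h$-code for one qubit, and $h$ control qubits. Let $B(\vartheta)$ project onto $(\cos\vartheta,\sin\vartheta)$, and define $G_1$ through

$$A(c)=B(0)+\sum_{i=1}^hc_i\big(B(i\omega)-B((i-1)\omega)\big).$$

Each summand has norm at most $\omega$, and $\|A(c)\|\le3$. Property 1 follows from (4).

For $0\le j\le h$, let $c^{(j)}=1^j0^{h-j}$ and $c^{(h+j)}=0^j1^{h-j}$. These strings form a cycle of length $2h$ in the Hamming cube. Along the whole cycle, $A(c^{(j)})=B(j\omega)$. Put

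$$\sigma_j(\vartheta)=|c^{(j)}\rangle\langle c^{(j)}|\otimes VB(j\omega+\pi/2+\vartheta)V^\dagger,\qquad q(\vartheta)=\mathbb E_j\,p(\sigma_j(\vartheta)),$$

with $j$ uniform on the cycle. The states $\rho_0=\sigma_j(0)$ and $\rho_1=\sigma_j(\pi/2)$ satisfy property 2.

Since $\sigma_j(\vartheta+\omega)\sim\sigma_{j+1}(\vartheta)$, inequality (5) gives $q(\vartheta+\omega)\le e^\varepsilon q(\vartheta)$. Hence $0\le q(\vartheta_i)\le e^{2m}q(0)$ at the nodes $\vartheta_i=i\pi/(2r)$, $0\le i\le2m$. The function $q$ is a form of degree $2m$ in $(\cos\vartheta,\sin\vartheta)$, so

$$q(\vartheta)=\sum_{i=0}^{2m}q(\vartheta_i)\prod_{j\ne i}\frac{\sin(\vartheta-\vartheta_j)}{\sin(\vartheta_i-\vartheta_j)}.$$

Using $|\sin(\vartheta_i-\vartheta_j)|\ge|i-j|/r$, we get $q(\pi/2)\le(2er)^{2m}q(0)$. This gives property 3. ∎

The optimal exponent requires arbitrarily many labels on the same $O(r\ell)$ qudits. For this we draw the controls from the distribution used in fingerprinting lower bounds [20, 21].

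**Lemma 4.3 (Many labels on qudits).** Let $r\ge2m$ and $Q\ge1$. For every sufficiently large prime $D$, there is an $(r,Q)$-gadget on at most $6r\ell$ qudits of dimension $2^D$.

*Proof.* Let $h=r\ell$. Take an $h$-code for $\mathbb C^D$ on $4h+1$ qudits, embedded in local dimension $2^D$. Add $h$ controls holding strings $c_i\in\{0,1\}^D$.

*The observables.* Let $\varphi(s)=e^{2\pi\mathrm is/(r+1)}$, and let $U(c)$ be the diagonal unitary with entries $\varphi(\ell^{-1}\sum_ic_{i\nu})$, $\nu\in[D]$. Choose $Q$ vectors $e_1,\dots,e_Q$ of the Fourier basis of $\mathbb C^D$. Define $G_g$ by taking $A(c)$ to be the projector onto $\psi_g=U(c)e_g$. These projectors are mutually orthogonal, so the $G_g$ commute. Changing one control changes $U(c)$ by at most $2\pi/h$. Property 1 follows from (4), since $8\pi<26$.

*The states.* Draw an $r\times D$ binary matrix $\xi$ with independent columns. Each column has weight uniform on $\{0,\dots,r\}$, and is uniform given its weight. Store each row in $\ell$ controls. In $\rho_g$ the code holds $\psi_g$. In $\rho_0$ it holds the maximally mixed state on the orthogonal complement of $\psi_1,\dots,\psi_Q$. Property 2 holds.

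*A decomposition of $\psi_g$.* Put $\Sigma(s)=\sum_{j=0}^s\varphi(j)$. Then $\Sigma(-1)=\Sigma(r)=0$ and $|\Sigma(s)|\le\min\{s+1,r-s\}$. If the entries of column $\nu$ other than $\xi_{i\nu}$ have weight $s$, define

$$f_{i\nu}=\begin{cases}-\Sigma(s)/(s+1)&\xi_{i\nu}=1,\\ \ \ \Sigma(s)/(r-s)&\xi_{i\nu}=0.\end{cases}$$

Thus $|f_{i\nu}|\le1$. Given all other rows, $\xi_{i\nu}=1$ with probability $(s+1)/(r+1)$, so $f_{i\nu}$ has conditional mean zero. If the whole column has weight $S$, then $\sum_if_{i\nu}=\Sigma(S)-\Sigma(S-1)=\varphi(S)$.

Fix $g$. For $I\subseteq[r]$, let $w_I$ be the vector with coordinates $\langle\nu|e_g\rangle\sum_{i\in I}f_{i\nu}$. Then $w_{[r]}=\psi_g$. Given the rows outside $I$, the coordinates of $w_I$ are independent, centred, and of modulus at most $|I|/\sqrt D$.

*Small sets.* Fix a private test $E$. Let $E(\xi)$ be the compression of $E+(\delta/\varepsilon)\mathbb 1$ to the $m$ logical spaces, when the controls of every copy store $\xi$. Define

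$$q(j)=\mathbb E_{|I|=j}\,\mathbb E_\xi\,\langle w_I^{\otimes m}|E(\xi)|w_I^{\otimes m}\rangle\ge0,$$

so that $q(r)=\mathbb E\,p(\rho_g)$. Below, $o(1)$ refers to $D\to\infty$ and is uniform in $E$.

Let $|I|=j\le2m$, and let $\xi^I$ be $\xi$ with the rows in $I$ set to zero. This changes at most $j\ell$ controls. By (5), the expectations of $E(\xi)$ and $E(\xi^I)$ on any $m$-th tensor power of a positive operator agree within a factor $e^j$.

Delete from $w_I^{\otimes m}$ the coordinates with a repeated index. This changes the vector by at most $mj^m/\sqrt D$. Consider the second-moment matrix of the remaining vector, conditioned on $\xi^I$. By independence and centring, an entry vanishes unless its two index tuples are permutations of each other. Every entry has modulus at most $j^{2m}/D^m$, so the matrix has norm at most $m!\,j^{2m}/D^m$. Passing from $E(\xi)$ to $E(\xi^I)$, applying this bound, and passing back gives

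$$q(j)\le e^{2j}m!\,j^{2m}\,\mathbb E\operatorname{Tr}\big[E(\xi)(\mathbb 1/D)^{\otimes m}\big]+o(1).$$

The logical state of $\rho_0$ is at trace distance $Q/D$ from $\mathbb 1/D$. Hence, for $j\le2m$,

$$q(j)\le e^{4m}m!\,(2m)^{2m}\,\mathbb E\,p(\rho_0)+o(1).$$

*Extrapolation.* The quantity averaged in $q(j)$ has degree at most $2m$ in the indicator vector of $I$. A product of $i$ distinct indicators has average $\binom ji/\binom ri$. So $q$ is a polynomial of degree at most $2m$ in $j$. Lagrange interpolation at $0,\dots,2m$ gives

$$q(r)\le\frac{(2r)^{2m}}{(2m)!}\max_{j\le2m}q(j)\le(2e^3\sqrt m\,r)^{2m}\,\mathbb E\,p(\rho_0)+o(1).$$

Since $2e^3<41$, property 3 holds for large $D$. ∎

### 4.3 The lower bound

**Theorem 4.1 (Lower bound).** If every commuting query on $n$ qudits has an $(\varepsilon,\delta)$-DP $m$-copy mechanism with error $t$, then

$$t\gtrsim\min\{n,\ v+\Phi(N)/\varepsilon\}.$$

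If this is assumed only for qubits, the conclusion holds with $N$ replaced by

$$N'=\min\{(\varepsilon n)^{1/(2m+1)},\ (\varepsilon/\delta)^{1/(2m)}\}.$$

*Proof.* Two elementary bounds come from taking $O_1$ to be the Hamming weight and the other observables to be zero.

First, by (5), no event has probabilities at least $2/3$ and at most $1/3$ on two strings at distance $\lfloor1/(2\varepsilon)\rfloor$. Therefore

$$t\ge1/(8\varepsilon).\tag{6}$$

Second, mix strings of weights $0$ and $w=\lfloor\min\{v,n\}\rfloor$ with probabilities $\frac12\pm\frac1{8m}$. The two mixtures have spread $v$, and their means differ by $w/(4m)$. Their $m$-th tensor powers are at trace distance at most $1/4$, so $t\ge w/(8m)$.

It remains to show that $t\gtrsim\Phi(N)/\varepsilon$. By (6), we may assume that $k\ge2m$ and $N\ge(2km)^{C}$ for a large constant $C$.

*The packing.* Let $r_*$ be the largest power of two not exceeding $N/(C_2\sqrt m)$, where $C_2=\max\{C_0,246\}$. Then $\Lambda(r_*)\le N^{2m}/6$, and in particular $\Lambda(r_*)\delta/\varepsilon\le1/6$. Call a power of two $r$ *admissible* if

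$$\max\{2m,\ 312t/\ell\}\le r\le r_*.$$

For each admissible $r$, let $X_r$ be a maximal grid of spacing $3t$ in the cube $\frac{r\ell}{26}[\frac34,1]^k$. Then $|X_r|\ge(r\ell/(312t))^k$. All these points, including those at different scales, are at least $3t$ apart in the maximum norm.

Place an $(r,|X_r|)$-gadget for each admissible $r$ on disjoint qudits, using the same prime $D$. This takes at most $12r_*\ell\le n$ qudits, and the rest are left in a fixed state. Label each gadget by the points of $X_r$, and set

$$O_j=\sum_r\sum_{x\in X_r}x_jG_x.$$

Every qudit belongs to at most one gadget, so property 1 shows that $O$ is a commuting query.

Let $p_x$ be the probability that the output is within $t$ of $x$ when all gadgets are independently in their states $\rho_0$. These events are disjoint, so $\sum_xp_x\le1$.

Fix $x\in X_r$. After averaging over the other gadgets, its event defines a private test on gadget $r$. This test accepts $\rho_x$ with probability at least $2/3$, because the whole system is then an eigenstate of value $x$. By property 3,

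$$2/3\le\Lambda(r)(p_x+\delta/\varepsilon)+1/6\le\Lambda(r)p_x+1/3.$$

Summing over $x$ yields

$$\sum_{r\text{ admissible}}\frac{|X_r|}{\Lambda(r)}\le3.\tag{7}$$

*Solving for $t$.* Suppose $k>2m$. If $r_*$ is not admissible, then $t\gtrsim N/\varepsilon$. If it is, its term in (7) gives $t\gtrsim\ell r_*^{1-2m/k}\gtrsim\Phi(N)/\varepsilon$.

Suppose $k=2m$. If $312t/\ell\ge\sqrt N$, we are done, because $\sqrt N\ge\Phi(N)$. Otherwise there are at least $c\log N$ admissible scales. Each contributes at least $(\ell/(312\cdot41\sqrt m\,t))^k$ to (7). Hence $t\gtrsim(\log N)^{1/k}/\varepsilon$.

*Qubits.* Define the same sets with $N'$ in place of $N$, and suppose that (7) fails. Each point contributes at least $1/\Lambda(r_*)$, so some collection of at most $3\Lambda(r_*)+1\le(N')^{2m}$ points already contributes more than $3$. Give each of these points its own gadget from Lemma 4.2. This takes at most $(N')^{2m}C_0r_*\ell\le n$ qubits, and the packing argument gives a contradiction. Thus (7) holds, and the proof ends as before. ∎

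The gadgets invoke privacy only for changes of one control symbol. The theorem therefore also holds for the local-operation relationship of [4].

**Corollary 4.1 (Copy complexity).** Fix $k$ and $\varepsilon$, let $\delta=v=0$, and let $n\to\infty$. The least number of copies giving bounded error for all queries is $\lfloor k/2\rfloor+1$, for qubits as well as for qudits. For qudits and $0<\beta<1$, the least number giving error $O(n^{1-\beta})$ is $\lceil\beta k/2\rceil$.

## 5 Private estimation for states with bounded $W_1$ distance

In this section $\delta=0$, and two states are neighbouring if $W_1(\rho,\sigma)\le1$. Put $\theta=k/(k+1)$.

Theorem 7.2 of [6] rules out accurate estimation by a private unital channel followed by a measurement of $\sum_iZ_i$. General measurements can do better. We use each copy to shrink a confidence region, a strategy familiar from classical private estimation [22].

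**Theorem 5.1 (Upper bound for bounded $W_1$ distance).** Every query has an $\varepsilon$-DP $m$-copy mechanism with error at most $(2km)^{Ck}\big(v+\varepsilon^{-1}(\varepsilon n)^{\theta^m}\big)$.

*Proof.* We describe one round, which uses one fresh copy. It starts from a centre $y_0$ and a radius $t$, initially the centre of the spectral intervals and $t=n$. Let

$$a=C_1(km)^3,\quad\gamma=\frac1{12m},\quad\eta=\frac{\gamma\varepsilon}m,\quad b=a\max\Big\{v,\frac{(\varepsilon t)^\theta}\varepsilon\Big\},\quad\lambda=\frac{4k^{3/2}}{\eta b}.$$

If $t'=b/\sqrt\gamma$ exceeds $t$, skip the round. Otherwise, let $Z$ be the one-copy constant of Lemma 3.3. On the cube of side $4t$ centred at $y_0$, measure

$$M(dy)=(1-\gamma)^2Z^{-1}(R_y^{2k}+\lambda\mathbb 1)\,dy.$$

Since $Z\ge(b/\sqrt k)^k$, the choice of $b$ gives $\lambda(4t)^k\le\gamma Z$. The total effect is therefore at most $1-\gamma$. The remaining outcome $\bot$ ends the procedure. Any other outcome becomes the new centre, with radius $t'$. We output the last centre.

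By Lemmas 3.1 and 3.2(b), $\overline\Delta(R_y^{2k})\le\eta\lambda$. By (1), the densities on neighbouring states agree within a factor $1+\eta$. The probabilities of $\bot$ are at least $\gamma$, so they agree within a factor $1+\eta/\gamma$. Each round is thus $(\varepsilon/m)$-DP. The rounds use independent copies, so their conditional likelihood ratios multiply, and the procedure is $\varepsilon$-DP.

Suppose $\|\mu-y_0\|_\infty\le t$. By Lemma 3.3(c), the new centre is within $t'$ of $\mu$ with probability at least $(1-\gamma)^2(1-2\gamma)\ge1-1/(3m)$. All rounds therefore succeed with probability at least $2/3$. The radii satisfy $\varepsilon t_{j+1}\le a^2\max\{\varepsilon v,(\varepsilon t_j)^\theta\}$, and induction gives

$$\varepsilon t_j\le a^{2(k+1)}\max\{\varepsilon v,(\varepsilon n)^{\theta^j}\}.$$

Taking $j=m$ finishes the proof. ∎

The next theorem shows that neither collective measurements nor a restriction to pure states improves the exponent.

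**Theorem 5.2 (Lower bound for pure states).** Suppose every query consisting of Hamming weights of disjoint blocks of qubits has an $m$-copy mechanism with error $t$ that is $\varepsilon$-DP on pairs of pure states with $W_1\le1$. Then

$$t\gtrsim2^{-k}\min\{n,\ v+\varepsilon^{-1}(\varepsilon n)^{\theta^m}\}.$$

*Proof.* The two elementary bounds in the proof of Theorem 4.1 still apply. Put $s=\lceil\max\{3t,m/\varepsilon\}\rceil$, so that $s\lesssim t$ by (6). It suffices to show that $\varepsilon s\gtrsim2^{-k}(\varepsilon n)^{\theta^m}$.

Take $k$ blocks of size $n'=\lfloor n/k\rfloor$. We may assume $s\le n'$, since otherwise $s>n/k$. Let $u_*$ be the largest power of two with $u_*s\le n'$.

For $x\in\{1,\dots,n'\}^k$, let $|x\rangle$ have ones exactly in the first $x_j$ positions of block $j$, for each $j$. Let $|\varnothing\rangle$ be the all-zero string. Write $|x;j\rangle$ for the normalised symmetric tensor with $j$ factors $|x\rangle$ and $m-j$ factors $|\varnothing\rangle$.

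For $x$ in the grid $X=\{s,2s,\dots,u_*s\}^k$, let $E_x$ be the effect of the event that the output is within $t$ of $x$. For a power of two $u\le u_*$, let $x^{[u]}$ be $x$ with each coordinate rounded up to a multiple of $us$. Define

$$\alpha_j(u)=\mathbb E_{x\in X}\langle x^{[u]};j|E_x|x^{[u]};j\rangle,\qquad\beta_j=\max_u\alpha_j(u).$$

The events are disjoint, and each fibre of the rounding has $u^k$ points. Together with accuracy, this gives

$$\alpha_j(u)\le u^{-k},\qquad\beta_0\le u_*^{-k},\qquad\beta_m\ge\alpha_m(1)\ge2/3.\tag{8}$$

*A recurrence.* Fix $u$. Put $T=16km\varepsilon s$ and $p=m/(Tu)\le1/(16m)$. Consider the pure states

$$\psi_x=\sqrt{1-p}\,|\varnothing\rangle+e^{\mathrm i\varphi}\sqrt p\,|x\rangle.$$

The off-diagonal part of each density matrix vanishes when the first qubit is traced out. Hence

$$W_1(\psi_x,\psi_{x'})\le p\|x-x'\|_1+2\sqrt p,$$

and steps of $\ell_1$ length at most $\lfloor1/(2p)\rfloor$ join neighbouring pure states. Note that $\lfloor1/(2p)\rfloor\ge4k\varepsilon su$. For $u'\le u$, we can therefore move from $x^{[u']}$ to $x^{[u]}$ in at most $\lceil1/(4\varepsilon)\rceil\le1/\varepsilon$ steps. Apply privacy along this path, and average over $x$ and over a uniform phase $\varphi$:

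$$\sum_i\binom mip^i(1-p)^{m-i}\alpha_i(u')\le e\sum_i\binom mip^i(1-p)^{m-i}\alpha_i(u).$$

On the left, keep only the term $i=j$ and use $(1-p)^m\ge15/16$. On the right, the terms with $i\ge j$ total at most $\binom mjp^ju^{-k}$, by (8) and a union bound. For $i<j$, use $\binom mi\le m^{j-i}\binom mj$. The values $u'>u$ are covered directly by (8). We obtain

$$\beta_j\le3u^{-k}+3\sum_{i<j}(Tu)^{j-i}\beta_i.\tag{9}$$

*Solving the recurrence.* Set $u_m=16$, and let $u_{j-1}$ be the least power of two with $u_{j-1}^k\ge7Tu_j^{k+1}$. For $i<j$, we then have $(Tu_j)^{j-i}u_i^{-k}\le7^{i-j}u_j^{-k}$.

Suppose $u_0\le u_*$. Starting from (8) and using (9) with $u=u_j$, induction gives

$$\beta_j\le\Big(3+18\sum_{i\ge1}7^{-i}\Big)u_j^{-k}=6u_j^{-k}.$$

At $j=m$ this contradicts $\beta_m\ge2/3$. Hence $u_0>u_*$.

With $B=7\cdot2^kT$, the definition of $u_{j-1}$ gives $Bu_{j-1}\le(Bu_j)^{1/\theta}$. Also $u_*s\ge n/(4k)$, so $Bu_*\ge\varepsilon n$. Therefore

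$$16B\ge(Bu_0)^{\theta^m}\ge(\varepsilon n)^{\theta^m},$$

which is the required bound on $\varepsilon s$. ∎

This answers the question about pure states in [6, Section 7.1]. For $\sum_iZ_i$ and one copy of an eigenstate, the optimal error is $\Theta(\sqrt{n/\varepsilon})$, whether or not mixed states are protected. Each further copy halves the exponent of $n$. For fixed $\varepsilon$, reducing the error to a sufficiently large fixed power of $\log\log n$ takes $(1+o(1))\log_2\log n$ copies.

## A Analytic estimates for non-commuting observables

### A.1 Proof of Lemma 3.3

Let $H_y=\sum_j(A_j-y_j)^2$. We first show that

$$\int_{\mathbb R^k}e^{-sH_y}\,dy\le(\pi/s)^{k/2}\,\mathbb 1\qquad(s>0).\tag{10}$$

The argument is the usual proof of the diamagnetic inequality [23].

Consider the Trotter product $\big(\prod_je^{-(s/r)(A_j-y_j)^2}\big)^r$. Write each factor as $\mathbb E\,e^{\mathrm i\xi(A_j-y_j)}$, with independent centred Gaussians $\xi$ of variance $2s/r$. The product becomes $\mathbb E[Ue^{-\mathrm ig\cdot y}]$, where $U$ is a random unitary not depending on $y$, and $g$ is a centred Gaussian vector of covariance $2s\mathbb 1$.

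Integrate against $e^{-\tau|y|^2}$. This weight has a positive Fourier transform, so the result has norm at most

$$\mathbb E\int e^{-\tau|y|^2-\mathrm ig\cdot y}\,dy=\int e^{-(\tau+s)|y|^2}\,dy\le(\pi/s)^{k/2}.$$

Let $r\to\infty$ by dominated convergence, and then $\tau\to0$ by monotone convergence. This proves (10).

(a) We have $R_y^p=\mathbb E\,e^{-sH_y/b^2}$, where $s$ has density $s^{p-1}e^{-s}/(p-1)!$. For $p=2km$, inequality (10) bounds the integral by $b^k\,\mathbb E(\pi/s)^{k/2}$. This quantity equals $Z$, because (10) is an equality for $A=0$. The lower bound on $Z$ follows from Jensen's inequality and $\mathbb Es=2km$.

(b) Take $p=m$ and $u=L/b$. Combining (10) with $e^{-sH_y/b^2}\le\mathbb 1$ bounds the integral over $\mathcal C$ by $b^k\pi^{k/2}\,\mathbb E\min\{u^k,s^{-k/2}\}$. Splitting at $s=u^{-2}$ and $s=1$ gives

$$\mathbb E\min\{u^k,s^{-k/2}\}\le u^{k-2m}+\int_{u^{-2}}^1s^{m-1-k/2}\,ds+1\le4\Phi(u)^k.$$

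Now use the lower bound on $Z$.

(c) By Jensen's inequality,

$$\operatorname{Tr}\rho R_y^{2k}\ge\Big(1+\frac{|y-\mu|^2+kv^2}{b^2}\Big)^{-2k}\ge\Big(1+\frac{kv^2}{b^2}\Big)^{-2k}\Big(1+\frac{|y-\mu|^2}{b^2}\Big)^{-2k}.$$

The $m$-th power of the first factor is at least $1-2k^2mv^2/b^2$. The density $Z^{-1}(1+|y|^2/b^2)^{-2km}$ has second moment $b^2k/(4km-k-2)\le b^2$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 3.4

After a translation, we may take $\mathcal C_z=L(z+[0,1)^k)$ for $z\in\mathbb Z^k$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$, equals one on $[\gamma,1-\gamma]$, and satisfies $\int|\chi'''|\le C\gamma^{-2}$. Set

$$K_z(A)=\chi(A_k/L-z_k)\cdots\chi(A_1/L-z_1).$$

The column $(K_z)_z$ is a composition of $k$ maps of the form $Y(X)=\sum_{z\in\mathbb Z}|z\rangle\otimes\chi(X-z)$. Each is a contraction, which proves (a).

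For $\omega\in[0,1]$, Poisson summation gives

$$g_\omega(x):=\sum_{z\in\mathbb Z}e^{2\pi\mathrm i\omega z}\chi(x-z)=\sum_{j\in\mathbb Z}\widehat\chi(\omega+j)\,e^{2\pi\mathrm i(\omega+j)x}.$$

We have $|\widehat\chi(\xi)|\le\min\{1,C\gamma^{-2}|\xi|^{-3}\}$ and $\|e^{\mathrm i\xi X}-e^{\mathrm i\xi X'}\|\le|\xi|\,\|X-X'\|$. Hence $\|g_\omega(X)-g_\omega(X')\|\le C\gamma^{-2}\|X-X'\|$. By Parseval's identity,

$$\|(Y(X)-Y(X'))\psi\|^2=\int_0^1\|(g_\omega(X)-g_\omega(X'))\psi\|^2\,d\omega,$$

so $Y$ satisfies the same Lipschitz bound. Telescoping over the $k$ contractions proves (b).

Under the hypothesis of (c), the function $\chi(\cdot/L-z_j)$ equals one within distance $\gamma L$ of the mean of $A_j$. Chebyshev's inequality gives $\|(\chi(A_j/L-z_j)-\mathbb 1)\psi\|\le v/(\gamma L)$. Telescoping once more proves (c). ∎
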